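# CONDITIONAL GROWTH CHARTS: A SHORT PROOF OF THE LARGE SAMPLE THEOREM

Claude

*Autonomous unpublished manuscript*

Conditional growth charts rest on a partly linear quantile regression for longitudinal data, with a spline intercept and lagged responses among the covariates. Wei and He (2006) stated that the intercept is estimated at the optimal rate and that the coefficient estimates are asymptotically normal. We give a short proof of their theorem, with its implicit design conditions made explicit. The proof needs no covering, no chaining and no preliminary consistency argument. It expands the objective function around a random point that is close to the score and exactly independent of the remainder. It requires only two moments of the covariates and covers every smoothness index $r\ge1$, including $r=1$, where the customary uniform approximation fails. The same expansion gives the null distribution of the rank score test.

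**1. Introduction.** A conditional growth chart compares the latest measurement of a child with those of children who have grown in a similar way. Wei and He [19] construct such charts by quantile regression on $k$ B-splines in age and a fixed number of covariates. Their main result, Theorem 3.1, gives the rates of convergence and the limiting distribution of the coefficient estimates. The difficulty is that the objective function is not smooth, while the number of nuisance parameters may be as large as $n^{1/3}$.

The established approach goes back to He and Shi [8] and He, Zhu and Fung [9]; see also Wang, Zhu and Zhou [18]. One first shows that the normalized spline coefficients lie in a ball of radius $O(\sqrt k)$. One then shows that the objective function of the remaining coefficients is nearly quadratic, uniformly over that ball. Each stage needs a uniform approximation in growing dimension. In [19] these approximations form Lemma 8.1, whose proof is omitted with a reference to earlier work. As we show in Section 5.1, an approximation of the second kind cannot hold when $k\approx n^{1/3}$.

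More recent work relies on refined Bahadur representations. Chao, Volgushev and Cheng [3] treat partly linear models with independent observations and bounded covariates, under a condition that forces $k=o(n^{1/4})$ for splines. Cattaneo, Feng and Shigida [2] treat general partitioning-based estimators. A parallel difficulty arises in panels with fixed effects; see Galvao, Gu and Volgushev [7]. Closest in spirit to our argument are the panel studies of Chiang and Wu [5], who use couplings to handle serial dependence, and of Chiang, Galvao, Wei and Wu [4], who approximate the fitted effects by a projection of the scores and then use convexity.

We write the objective function as a linear score plus a convex remainder, as in Knight [12]. Locally, the remainder involves only the few subjects who have an error near zero. Resampling the scores of those subjects changes the total score very little and makes it independent of the remainder. The resampled score can then be treated as a fixed point, and it suffices to study a ball of radius $\log n$ around it. On so small a ball the contraction inequality controls the remainder, and a single expansion gives both the rates and the limit law.

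Several ingredients are familiar. Portnoy and Koenker [15] exploit the fact that large residuals matter only through their signs. Asymptotic independence of the score and the local remainder underlies the second-order theory of Kiefer [11]. The contraction inequality is applied to quantile regression in [1], the convexity argument is that of Pollard [14], and our centering by a weighted projection is used in [3]. The steps that we have not found elsewhere are the resampling in Lemma 6.3 and the splitting in Lemma 6.2 that makes the contraction inequality sufficient.

Section 2 recalls the model. Section 3 states the theorem, and Section 4 gives the corresponding result for the rank score test. Section 5 discusses the case $r=1$ and the need for an identifiability condition. All proofs are in Section 6.

**2. The global model.** Subject $i$ is measured at times $t_{i1},\dots,t_{im_i}$ in a fixed compact interval. The times may be fixed or random. For a given $\tau\in(0,1)$, the model of [19] is
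$$
Y_{ij}=g_0(t_{ij})+\tilde X_{ij}^\top\beta_0+e_{ij},\qquad i=1,\dots,n,\quad j=p+1,\dots,m_i. \tag{2.1}
$$
The vector $\tilde X_{ij}\in\mathbb R^d$ collects $p$ earlier responses, their products with the elapsed times, and any other covariates. The conditional $\tau$th quantile of $e_{ij}$ is zero. Later covariates of a subject may thus depend on that subject's earlier errors.

Let $\pi(t)$ be a vector of $k=k_n$ B-splines of fixed order. Its entries are nonnegative and sum to one. Put $\psi(x)=\tau-I\{x\le0\}$ and $\rho(x)=x\psi(x)$. Let $(\hat\alpha,\hat\beta)$ be any minimizer of
$$
\sum_{i,j}\rho\{Y_{ij}-\pi(t_{ij})^\top\alpha-\tilde X_{ij}^\top\beta\}, \tag{2.2}
$$
and set $\hat g=\pi^\top\hat\alpha$.

**3. Large sample property.** We number the assumptions as in [19] and spell out the conditioning. The notation $a_n\approx b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

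ASSUMPTION 1. For some $r\ge1$, the $r$th derivative of $g_0$ is bounded.

ASSUMPTION 2. The $m_i$ are nonrandom and bounded.

ASSUMPTION 3. The subjects form an independent sequence. They need not be identically distributed, and dependence within a subject is unrestricted.

ASSUMPTION 4. The matrices $A_i=(E\psi(e_{ij})\psi(e_{il}))_{j,l}$ are positive definite and bounded.

Let $F_{ij}$ be the distribution function of $e_{ij}$ given $(t_{ij},\tilde X_{ij})$, and let $b_{ij}$ be its density at zero.

ASSUMPTION 5. The $b_{ij}$ are bounded away from zero and infinity, and $F_{ij}(x)=\tau+b_{ij}x+O(x^2)$ uniformly as $x\to0$.

ASSUMPTION 6. We have $\tilde X_{ij}=\eta(t_{ij})+\delta_{ij}$, where the $r$th derivative of $\eta$ is bounded. Given $t_{ij}$, the vector $\delta_{ij}$ has mean zero and is independent of $e_{ij}$.

ASSUMPTION 7. $\sum_{i,j}E\|\delta_{ij}\|^2=O(n)$.

Let $Z$, $\tilde X$ and $\Delta$ be the matrices with rows $\pi(t_{ij})^\top$, $\tilde X_{ij}^\top$ and $\delta_{ij}^\top$. Let $G$ be the orthogonal projector onto the column space of $Z$, and put
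$$
X^*=(I-G)\tilde X,\qquad B=\operatorname{diag}(b_{ij}),\qquad \Lambda=\operatorname{diag}(A_1,\dots,A_n).
$$

ASSUMPTION 8. $X^{*\top}BX^*/n$ and its expectation converge to a positive definite matrix $K$, the former in probability.

ASSUMPTION 9. $X^{*\top}\Lambda X^*/n$ converges in probability to a matrix $S$.

The argument of [19] also draws on conditions that are not in this list. We state them here, writing $J_n=n^{-1}E\Delta^\top B\Delta$ and $\Delta_i$ for the block of $\Delta$ that belongs to subject $i$.

CONDITION C1. The spline order is at least $r$, the knot spacings are $O(1/k)$, and the eigenvalues of $(k/n)EZ^\top Z$ are bounded away from zero and infinity.

CONDITION C2. The eigenvalues of $J_n$ are bounded away from zero for large $n$, and $n^{-1}\sum_iE\|\Delta_i\|_F^2I\{\|\Delta_i\|_F>\varepsilon\sqrt n\}\to0$ for each $\varepsilon>0$.

CONDITION C3. $E\{\delta_{ij}\delta_{il}^\top\psi(e_{ij})\psi(e_{il})\}=(A_i)_{jl}\,E\delta_{ij}\delta_{il}^\top$ for all $i,j,l$.

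Condition C1 is the usual spline design condition. Its eigenvalue bound is invoked in the proof of Lemma 8.2 of [19] for $Z^\top Z$ itself, and the two versions are equivalent by (6.3) below.

Condition C2 is an identifiability condition. It follows from Assumption 8, so it adds nothing to part (ii) of the theorem. Without some such condition part (i) is false; see Section 5.2.

Condition C3 identifies $S$ as the covariance of the score, and it holds under either natural reading of the model. If the quantile of $e_{ij}$ is zero given $(t_{ij},\tilde X_{ij})$ and the subject's earlier record, then both sides vanish for $j\ne l$ and equal $\tau(1-\tau)E\delta_{ij}\delta_{ij}^\top$ for $j=l$. If instead the error vector of subject $i$ is independent of $\Delta_i$, the condition is immediate.

THEOREM 3.1. *Let Assumptions 1–7 and Condition C1 hold, and let $k\approx n^{1/(2r+1)}$.*

(i) *Under Condition C2,*
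$$
\sqrt n(\hat\beta-\beta_0)=J_n^{-1}n^{-1/2}\sum_{i,j}\delta_{ij}\psi(e_{ij})+o_p(1). \tag{3.1}
$$
*In particular $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})=O_p(n^{-r/(2r+1)})$. Moreover,*
$$
\frac1n\sum_{i,j}\{\hat g(t_{ij})-g_0(t_{ij})\}^2=O_p(n^{-2r/(2r+1)}). \tag{3.2}
$$

(ii) *Assumption 8 implies Condition C2. Under Assumptions 8 and 9 and Condition C3,*
$$
\sqrt n(\hat\beta-\beta_0)\to N(0,K^{-1}SK^{-1})\quad\text{in distribution}. \tag{3.3}
$$

**4. Rank score test.** Partition $\tilde X=(\tilde X_1,\tilde X_2)$ and $\beta_0=(\beta_{01}^\top,\beta_{02}^\top)^\top$, with $\beta_{01}\in\mathbb R^q$, and consider $H_0:\beta_{01}=0$. Let $\hat\psi$ be the vector obtained by applying $\psi$ to the residuals of the fit (2.2) under $H_0$. Let $\mathcal V$ be the matrix of least squares residuals of $\tilde X_1$ on $(Z,\tilde X_2)$. The statistic of [19] is $T_n=U_n^\top V_n^{-1}U_n$, where
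$$
U_n=n^{-1/2}\mathcal V^\top\hat\psi,\qquad V_n=\tau(1-\tau)\mathcal V^\top\mathcal V/n .
$$

THEOREM 4.1. *Let Assumptions 1–7 and Conditions C1–C3 hold. Suppose that the errors are mutually independent, that the $b_{ij}$ equal a constant $b$, and that*
$$
k/n^{1/(4r)}\to\infty,\qquad k=O(n^{1/3}). \tag{4.1}
$$
*Then $T_n\to\chi^2_q$ in distribution under $H_0$.*

Theorem 4.1 of [19] asks for $r>2$ and $k=o(n^{1/4})$. Condition C2 here takes the place of its Assumptions D2 and D3.

**5. Further discussion.**

5.1. *The case $r=1$.* The following example shows why the nuisance parameter must be localized more closely than its rate of convergence. Take one observation per subject, $n=k^3$ and $\tau=1/2$. Use piecewise constant splines on $k$ equal cells, each containing $k^2$ times. Let the $e_i$ be uniform on $[-1/2,1/2]$ and the $\delta_i$ be random signs, all independent. With $c(i)$ denoting the cell of subject $i$, put
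$$
\Phi(\theta)=\sum_i\{\rho(e_i-\theta_{c(i)}/k-\delta_i/\sqrt n)-\rho(e_i-\theta_{c(i)}/k)\}.
$$
A uniform approximation of the form (8.4) in [19] would make $\Phi(\theta)-\Phi(0)$, after centering, uniformly $o_p(1)$ over $\|\theta\|\le\sqrt k$. However, for $\theta\in\{0,1\}^k$,
$$
\Phi(\theta)-\Phi(0)=\sum_c\theta_c\Phi_c,\qquad \Phi_c=\sum_{i:\,c(i)=c}\int_0^{\delta_i/\sqrt n}I\{x<e_i\le x+1/k\}\,dx .
$$
For large $k$ the integrals are centered, are bounded by $n^{-1/2}$, and have variance $\{1+o(1)\}/(nk)$. Thus the $k\Phi_c$ are i.i.d. and asymptotically standard normal, with bounded variance. The maximum over $\theta\in\{0,1\}^k$ equals $\sum_c\max(\Phi_c,0)$, which converges in probability to $E\max\{N(0,1),0\}>0$.

5.2. *Identifiability.* Assumptions 1–7 allow a constant covariate, whose coefficient cannot be separated from $g_0$. Part (i) of the theorem therefore cannot follow from them alone. For identically distributed subjects, C2 says exactly that $\sum_jE\delta_{1j}\delta_{1j}^\top$ is nonsingular, and this is necessary for identification.

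For heterogeneous subjects the second half of C2 cannot simply be dropped. Let a covariate of subject $i$ equal $\pm2^i$ with probability $4^{-i}/2$ each, and zero otherwise. It has unit variance, yet with positive probability it vanishes for every subject.

**6. Technical proofs.** Throughout, Assumptions 1–7, Condition C1 and (4.1) are in force. The range (4.1) includes $k\approx n^{1/(2r+1)}$ for every $r\ge1$. Condition C2 is assumed everywhere except in Lemma 6.4.

A sum without limits runs over $(i,j)$, and we drop these subscripts. We write $a\lesssim a'$ if $a\le Ca'$ with $C$ independent of $n$, $i$ and $j$. By Assumptions 2 and 3, $\operatorname{Var}(\sum f)\lesssim\sum Ef^2$ whenever each $f_{ij}$ is determined by subject $i$. Put
$$
\lambda=\log n,\qquad h=k^{-r}+\lambda\sqrt{k/n},\qquad\text{so that}\qquad kh\lesssim\lambda,\quad\sqrt n\,h^2\to0 . \tag{6.1}
$$
Assumption 5 gives, for all real $x$, all $x'\ge0$ and any function $c$ of $t$ with $|c|\lesssim h$,
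$$
|F(x)-\tau-bx|\lesssim\min(x^2,|x|),\qquad P(|e-c|\le x'\mid t,\tilde X)\lesssim x'+h^2. \tag{6.2}
$$
Since $\|\pi\|\le1$,
$$
E\|Z^\top Z-EZ^\top Z\|_F^2\lesssim n=o(n^2/k^2). \tag{6.3}
$$
Hence the eigenvalues of $Z^\top Z$ are of exact order $n/k$ with probability tending to one.

6.1. *Proof of Theorem* 3.1. We begin by choosing coordinates. The matrix $H=\sum Eb\pi\pi^\top$ is banded, with eigenvalues of exact order $n/k$. Let $\bar f=\pi^\top H^{-1}\sum Eb\pi f(t)$ be the weighted projection of a function $f$ on the splines.

This projection is bounded in the supremum norm, by a standard argument [6, 10]. Each row of $(I-H/\|H\|)^m$ has $O(m+1)$ nonzero entries, none larger in modulus than $\varrho^m$ for a fixed $\varrho<1$. Summing the Neumann series shows that $H^{-1}$ has absolute row sums $O(k/n)$. The entries of $\sum Eb\pi$ are the row sums of $H$, which are $O(n/k)$. Thus $\sup|\bar f|\lesssim\sup|f|$.

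Under C1, a function with bounded $r$th derivative is uniformly within $O(k^{-r})$ of a spline [17, Corollary 6.21]. Since the projection reproduces splines, $\bar g_0-g_0$ and $\bar\eta-\eta$ are uniformly $O(k^{-r})$. Define
$$
z=H^{-1/2}\pi(t),\qquad y=n^{-1/2}\{\tilde X-\bar\eta(t)\},\qquad R=\bar g_0(t)-g_0(t).
$$
By Assumption 6, $b$ is a function of $t$ and $E(b\delta\mid t)=0$. Therefore
$$
\begin{gathered}
\sum Ebzz^\top=I,\qquad\sum Ebzy^\top=0,\qquad\sum EbzR=0,\\
\sum EbRy=O(\sqrt n\,k^{-2r})=o(1),\qquad\sum Ebyy^\top=J_n+o(1).
\end{gathered} \tag{6.4}
$$
Also, by Assumption 7 and C2,
$$
\|z\|^2\lesssim k/n,\qquad\sum E\|y\|^2\lesssim1,\qquad\sum E\|y\|\lesssim\sqrt n,\qquad\sum E\|y\|^2\min(1,\|y\|)\to0 . \tag{6.5}
$$

Replace $(\alpha,\beta)$ by $(\theta,u)$, where $u=\sqrt n(\beta-\beta_0)$ and $z^\top\theta=\pi^\top\alpha-\bar g_0+\bar\eta^\top(\beta-\beta_0)$. The residual becomes $e-R-z^\top\theta-y^\top u$. Since $\rho(e-v)-\rho(e)=-\int_0^v\psi(e-x)\,dx$, the objective function (2.2) equals, up to an additive constant,
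$$
L(\theta,u)=Q(\theta,u)-\xi^\top\theta-W^\top u,
$$
where $\xi=\sum z\psi(e)$, $W=\sum y\psi(e)$ and
$$
Q(\theta,u)=\sum\int_0^{R+z^\top\theta+y^\top u}(I\{e\le x\}-I\{e\le0\})\,dx .
$$
The function $Q$ is convex. Variance calculations give
$$
\|\xi\|=O_p(\sqrt k),\qquad W=n^{-1/2}\sum\delta\psi(e)+o_p(1)=O_p(1). \tag{6.6}
$$

Call $\theta$ *flat* if $\sup_t|\pi(t)^\top H^{-1/2}\theta|\le h$. There is a constant $C_0$ such that
$$
|R|+|z^\top\theta|+|z^\top s|\le C_0h\qquad\text{for all flat }\theta\text{ and all }\|s\|\le\lambda . \tag{6.7}
$$
Three lemmas lead to the expansion of $L$. The first is a standard maximal inequality.

LEMMA 6.1. *Let $f_{ij}$ be a random function determined by subject $i$, with $f_{ij}(0)=0$ and with random Lipschitz constant $\ell_{ij}$ on $[-\lambda\|z_{ij}\|,\lambda\|z_{ij}\|]$. Then*
$$
E\sup_{\|s\|\le\lambda}\Big|\sum\{f(z^\top s)-Ef(z^\top s)\}\Big|\lesssim\lambda\Big(\frac kn\sum E\ell^2\Big)^{1/2}.
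$$

PROOF. By Assumption 2 we may fix $j$, so that the summands are independent. Let $\zeta_i$ be independent random signs. By symmetrization [13, Lemma 6.3], the left side is at most $2E\sup_s|\sum_i\zeta_if_i(z_i^\top s)|$. The contraction inequality [13, Theorem 4.12] states that
$$
E\sup_{v\in\mathcal T}\Big|\sum_i\zeta_i\phi_i(v_i)\Big|\le2E\sup_{v\in\mathcal T}\Big|\sum_i\zeta_iv_i\Big|
$$
for bounded $\mathcal T\subset\mathbb R^n$ and 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$. Apply it given the data, with $v_i=\ell_iz_i^\top s$ and $\phi_i(v)=f_i(v/\ell_i)$, omitting terms with $\ell_i=0$. The resulting bound is $4\lambda E\|\sum_i\zeta_i\ell_iz_i\|\le4\lambda(\sum_iE\ell_i^2\|z_i\|^2)^{1/2}$. $\square$

LEMMA 6.2. *For every sequence of nonrandom flat vectors $\theta$ and every $M>0$, uniformly over $\|s\|\le\lambda$ and $\|u\|\le M$,*
$$
Q(\theta+s,0)-Q(\theta,0)=\theta^\top s+\tfrac12\|s\|^2+o_p(\lambda^2), \tag{6.8}
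$$
$$
Q(\theta+s,u)-Q(\theta+s,0)=\tfrac12u^\top J_nu+o_p(1). \tag{6.9}
$$

PROOF. Write $c=R+z^\top\theta$ and $\sigma=z^\top s$. By (6.4), $\sum E\sigma^2\lesssim\lambda^2$, and so $\sum E|\sigma|\lesssim\lambda\sqrt n$.

The left side of (6.8) is $\sum\int_c^{c+\sigma}(I\{e\le x\}-I\{e\le0\})\,dx$. By (6.2) and (6.4), its mean is
$$
\sum Eb(c\sigma+\sigma^2/2)+O(\lambda\sqrt n\,h^2)=\theta^\top s+\tfrac12\|s\|^2+o(\lambda).
$$
As a function of $\sigma$, each summand has Lipschitz constant $I\{|e|\le C_0h\}$. Lemma 6.1 bounds the centered sum by $O_p(\lambda\sqrt{kh})=O_p(\lambda^{3/2})$. This proves (6.8).

For (6.9), first fix $u$ and write $w=y^\top u$. The left side is $\sum D(\sigma)$, where
$$
D(\sigma)=\int_0^w(I\{e\le c+\sigma+x\}-I\{e\le0\})\,dx .
$$
By (6.2), the mean of $D(\sigma)$ given $(t,\tilde X)$ is
$$
b(c+\sigma)w+bw^2/2+O\{|w|h^2+w^2\min(1,|w|)\}.
$$
By (6.1), (6.4) and (6.5), it follows that $\sum ED(\sigma)=\frac12u^\top J_nu+o(1)$ uniformly in $s$. Since $|D(0)|\le|w|I\{|e|\le C_0h+|w|\}$, we also have
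$$
\operatorname{Var}\sum D(0)\lesssim\sum Ew^2\min(1,h+|w|)\to0 .
$$

It remains to bound the centered sum of $f(\sigma)=D(\sigma)-D(0)$. With $\tilde e=e-c$,
$$
f(\sigma)=(\sigma+w-\tilde e)_+-(\sigma-\tilde e)_+-(w-\tilde e)_++(-\tilde e)_+ .
$$
Thus $f$ is 1-Lipschitz, $|f|\le|w|$, and $f(\sigma)=0$ when $|\tilde e|>|\sigma|+|w|$. Split $f=f_1+f_2$, where $f_1=fI\{|\tilde e|\le\lambda^3|w|\}$.

The function $f_1$ has Lipschitz constant $\ell=I\{|\tilde e|\le\lambda^3|w|\}$, and $\sum E\ell^2\lesssim\lambda^3\sqrt n$ by (6.1), (6.2) and (6.5). By Lemma 6.1, its centered sum is uniformly $O_p\{(\lambda^5k/\sqrt n)^{1/2}\}=o_p(1)$.

If $f_2(\sigma)\ne0$ and $\lambda^3\ge2$, then $|w|<\lambda^{-3}|\tilde e|\le|\tilde e|/2$, and hence $|\tilde e|\le2|\sigma|$. Therefore
$$
|f_2(\sigma)|\le\lambda^{-3}\varphi(\sigma),\qquad\varphi(\sigma)=(4|\sigma|-|\tilde e|)_+ .
$$
By (6.2), $\sum E\varphi(\sigma)\lesssim\sum E|\sigma|(|\sigma|+h^2)\lesssim\lambda^2$. The function $\varphi$ has Lipschitz constant $4I\{|\tilde e|\le4C_0h\}$, so Lemma 6.1 gives $E\sup_s\sum\varphi(\sigma)\lesssim\lambda^2+\lambda^{3/2}$. Consequently $E\sup_s\sum|f_2(\sigma)|\lesssim1/\lambda\to0$. This proves (6.9) for fixed $u$, uniformly in $s$.

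Uniformity in $u$ follows from convexity, as in [14]. Every subsequence has a further subsequence along which $J_n$ converges and, almost surely, the error in (6.9) tends to zero uniformly in $s$ for all rational $u$. Finite convex functions on $\mathbb R^d$ that converge to a finite limit on a dense set converge uniformly on compact sets [16, Theorem 10.8]. Apply this to the left side of (6.9), with $s=s_n$ an arbitrary sequence in the ball. $\square$

The next lemma allows us to use Lemma 6.2 at a point close to the score $\xi$.

LEMMA 6.3. *Fix $M>0$. On an enlarged probability space there is a random vector $\theta^*$ such that $\|\theta^*-\xi\|=O_p(\sqrt\lambda)$ and such that (6.8) and (6.9) hold with $\theta=\theta^*$.*

PROOF. Call subject $i$ *near* if $|e_{ij}|\le C_0h+M\|y_{ij}\|$ for some $j$, and *far* otherwise. By (6.2) and (6.5), the probability $p_i$ of being near satisfies
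$$
\max_ip_i\to0,\qquad\sum_ip_i\lesssim nh+\sqrt n\lesssim nh .
$$
By (6.7), a far subject contributes zero to $Q$ on the set
$$
\mathcal S=\{(\theta+s,u):\theta\text{ flat},\ \|s\|\le\lambda,\ \|u\|\le M\}.
$$

Let $\xi_i=\sum_jz_{ij}\psi(e_{ij})$, and let $\nu_i$ be its conditional law given that subject $i$ is far. Set $\xi_i'=\xi_i$ if the subject is far. If the subject is near, let $\xi_i'$ be a fresh independent draw from $\nu_i$. Define
$$
\theta^*=\sum_i(\xi_i'-E\xi_i').
$$
Given which subjects are near, and given all the data of those subjects, the $\xi_i'$ are independent with laws $\nu_i$. These laws do not depend on the conditioning. Hence $\theta^*$ is independent of the restriction of $Q$ to $\mathcal S$.

Since $E\xi_i=0$, and both $\|\xi_i\|^2$ and $\|\xi_i'\|^2$ are $O(k/n)$,
$$
E\|\theta^*-\xi\|^2\le\sum_iE\|\xi_i'-\xi_i\|^2\lesssim\frac kn\sum_ip_i\lesssim kh\lesssim\lambda .
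$$

We next check that $\theta^*$ is flat with probability tending to one. Let $a^\top$ be a row of $H^{-1/2}$, so that $\|a\|^2\lesssim k/n$. Then $a^\top\theta^*$ is a sum of independent centered terms of size $O(k/n)$. Its variance is at most
$$
\sum_i\frac{E(a^\top\xi_i)^2}{1-p_i}\lesssim\sum E(a^\top z)^2\lesssim k/n .
$$
Bernstein's inequality gives $P(|a^\top\theta^*|>\lambda\sqrt{k/n})\le2e^{-c_1\lambda^2}$ for some $c_1>0$. Now $ke^{-c_1\lambda^2}\to0$, and $\pi(t)^\top H^{-1/2}\theta^*$ is a convex combination of these $k$ variables. The claim follows.

Lemma 6.2 holds along every flat sequence, so its convergence in probability is uniform over flat $\theta$. Its statement involves only $\theta$ and the restriction of $Q$ to $\mathcal S$. Conditioning on $\theta^*$ completes the proof. $\square$

PROOF OF THEOREM 3.1(i). By Lemma 6.3, uniformly on $\mathcal K=\{\|s\|\le\lambda,\ \|u\|\le M\}$,
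$$
L(\theta^*+s,u)=L(\theta^*,0)+L_1(s)+L_2(u)+o_p(1), \tag{6.10}
$$
where
$$
\begin{aligned}
L_1(s)&=L(\theta^*+s,0)-L(\theta^*,0)=\tfrac12\|s\|^2+o_p(\lambda^2),\\
L_2(u)&=\tfrac12u^\top J_nu-W^\top u .
\end{aligned}
$$
Here we used $(\theta^*-\xi)^\top s=O_p(\lambda^{3/2})$. By (6.6) and C2, the event $\|J_n^{-1}W\|\le M-1$ has probability as close to one as we wish when $M$ is large. We work on that event.

Let $(s,u)$ be any minimizer of (6.10) on $\mathcal K$. Comparison with $(0,u)$ gives $L_1(s)\le o_p(1)$, so $\|s\|=o_p(\lambda)$. Comparison with $(s,J_n^{-1}W)$ gives $u=J_n^{-1}W+o_p(1)$. Thus, outside an event of vanishing probability, all minimizers on $\mathcal K$ are interior points. By convexity they are then exactly the global minimizers. Hence
$$
\hat u=J_n^{-1}W+o_p(1),\qquad\|\hat\theta\|\le\|\xi\|+O_p(\lambda)=O_p(\sqrt k).
$$
The first relation and (6.6) give (3.1). Finally,
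$$
\hat g-g_0=R+z^\top\hat\theta-\bar\eta^\top(\hat\beta-\beta_0),
$$
and $\|\sum zz^\top\|=O_p(1)$ by (6.3). The left side of (3.2) is therefore $O_p(k^{-2r}+k/n)$, as required. $\square$

Part (ii) only requires us to translate Assumptions 8 and 9 from $X^*$ to $\Delta$.

LEMMA 6.4. *We have $E\|G\Delta\|_F^2\lesssim k^2$ and $E\|X^*-\Delta\|_F^2=o(n)$. Assumption 8 implies C2 and $J_n\to K$. Assumptions 8 and 9 imply $n^{-1}E\Delta^\top\Lambda\Delta\to S$.*

PROOF. Let $\mathcal E$ be the event that $\|Z^\top Z-EZ^\top Z\|_F$ is at most half the smallest eigenvalue of $EZ^\top Z$. On $\mathcal E$ we have $\|G\Delta\|_F^2\lesssim(k/n)\|Z^\top\Delta\|_F^2$, and $E\|Z^\top\Delta\|_F^2\lesssim n$ because $E(\delta\mid t)=0$. The bound (6.3) remains valid given the data of any one subject, so the conditional probability of $\mathcal E^c$ is $O(k^2/n)$. Hence $E\|\Delta\|_F^2I_{\mathcal E^c}\lesssim k^2$, and the first claim follows. The second follows because $I-G$ annihilates splines, so that $\|X^*-\Delta\|_F\le\|G\Delta\|_F+O(\sqrt n\,k^{-r})$.

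By the Cauchy–Schwarz inequality, Assumptions 8 and 9 now hold with $\Delta$ in place of $X^*$. In particular $J_n\to K$. Put $\kappa_i=\sum_jb_{ij}\|\delta_{ij}\|^2$. The nonnegative variables $n^{-1}\sum_{i\le n}\kappa_i$ converge to $\operatorname{tr}K$ in probability, and so do their means. They therefore converge in $L^1$.

Given $\varepsilon>0$, fix an integer $m>\operatorname{tr}K/\varepsilon$ and cut $1,\dots,n$ into $m$ consecutive blocks whose lengths differ by at most one. The sum $\Sigma$ of the $\kappa_i$ over a block is a difference of two partial sums. So $\Sigma/n\to\operatorname{tr}K/m<\varepsilon$ in $L^1$, and
$$
n^{-1}\sum_{i\in\text{block}}E\kappa_iI\{\kappa_i>\varepsilon n\}\le E(\Sigma/n)I\{\Sigma/n>\varepsilon\}\to0 .
$$
Summing over the blocks gives C2. Lastly, $\|\Delta^\top\Lambda\Delta\|/n\lesssim n^{-1}\sum_i\kappa_i$ is uniformly integrable, so the mean of $\Delta^\top\Lambda\Delta/n$ converges to $S$. $\square$

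PROOF OF THEOREM 3.1(ii). By Lemma 6.4, C2 holds, so (3.1) applies with $J_n\to K$. The vector $n^{-1/2}\sum\delta\psi(e)$ is a sum of independent centered contributions from the subjects. By C3 its covariance is $n^{-1}E\Delta^\top\Lambda\Delta$, which tends to $S$. Since $|\psi|\le1$, C2 gives the Lindeberg condition, and (3.3) follows. $\square$

6.2. *Proof of Theorem* 4.1. Partition $u=(u_1^\top,u_2^\top)^\top$ like $\beta$. The proof of Theorem 3.1(i), applied on the subspace $u_1=0$, shows that the restricted fit satisfies $\|\hat\theta-\theta^*\|=o_p(\lambda)$ and $\hat u=O_p(1)$. The vector $-(\sum z\hat\psi,\sum y\hat\psi)$ is a subgradient of $L$ at $(\hat\theta,\hat u)$. We combine the subgradient inequality with (6.10), taking $M$ large.

Increments of length $\lambda/2$ in $\theta$ change $L$ by $O_p(\lambda^2)$. Hence $\|\sum z\hat\psi\|=O_p(\lambda)$, and $\|G\hat\psi\|=O_p(\lambda)$ by (6.3). Increments $a$ in $u$ give, uniformly over $\|a\|\le1$,
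$$
a^\top\Big(W-J_n\hat u-\sum y\hat\psi\Big)\le\tfrac12a^\top J_na+o_p(1).
$$
Hence $\sum y\hat\psi=W-J_n\hat u+o_p(1)$.

Let $\mathcal Y$ be the matrix with rows $y^\top$. Then $n^{-1/2}X^*=(I-G)\mathcal Y$, and $\|G\mathcal Y\|=O_p(k/\sqrt n+k^{-r})=o_p(1/\lambda)$ by Lemma 6.4. Therefore
$$
n^{-1/2}X^{*\top}\hat\psi=W-J_n\hat u+o_p(1). \tag{6.11}
$$

Put $\Omega=J_n/b$ and $\Gamma=(I_q,\,-\Omega_{12}\Omega_{22}^{-1})$. The weak law of large numbers under C2, together with Lemma 6.4, gives $X^{*\top}X^*/n=\Omega+o_p(1)$. Since $\mathcal V$ is the residual of the first $q$ columns of $X^*$ on the others,
$$
\mathcal V=X^*\{\Gamma+o_p(1)\}^\top,\qquad V_n=\tau(1-\tau)\Gamma\Omega\Gamma^\top+o_p(1).
$$
The last $d-q$ columns of $\Gamma\Omega$ vanish and $\hat u_1=0$, so $\Gamma J_n\hat u=0$. By (6.6) and (6.11),
$$
U_n=\Gamma n^{-1/2}\sum\delta\psi(e)+o_p(1).
$$
Independence of the errors gives $A_i=\tau(1-\tau)I$. By C3, the leading term then has covariance $\tau(1-\tau)\Gamma\Omega\Gamma^\top$, whose eigenvalues are bounded away from zero and infinity. The Lindeberg theorem yields $T_n\to\chi^2_q$. $\square$
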